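# Linearly Convergent Halfspace-Relaxation Projection Methods with Fixed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems in which the constraint and the objective are maxima of finitely many unknown smooth convex functions. An evaluation returns the value of the maximum and the gradient of one active piece. We construct halfspace-relaxation projection methods that store an absolute number of vectors and scalars and converge linearly in the total number of evaluations. The first method solves feasibility problems, including the split feasibility problem, under a quadratic error bound. The second solves convex programs and monotone variational inequalities under a residual error bound, given a Slater point and a Lipschitz bound for the operator. Neither needs strict complementarity, independent active gradients, or a unique solution. The results hold in Hilbert space and assume exact arithmetic. The rate constants depend on the problem and can be very poor.

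## 1. Introduction

Given closed convex sets $C$ and $Q$ and a matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$. Qu and Xiu [2] and Li [3] solve it by minimizing $f(z)=\frac12\|y-Ax\|^2$ over $z=(x,y)\in\Omega=C\times Q$. They merge all the constraints into one:

$$\Omega=\{z\mid c(z)\le0\},\qquad c(z)=\max_j c_j(z).\tag{1.1}$$

Following Fukushima [4], they replace the projection onto $\Omega$ by the projection onto a halfspace

$$\Omega_k=\{z\mid c(z^k)+\langle\xi^k,z-z^k\rangle\le0\},\qquad \xi^k\in\partial c(z^k).\tag{1.2}$$

Such halfspace-relaxation projection (HRP) methods treat $c$ as a black box and store only a few vectors. Li [3] improves their step lengths and proves convergence of a forward-backward (FB) version and an extragradient version, provided that $\nabla f$ vanishes at the solutions.

A single halfspace has two drawbacks. When the sets meet tangentially, projecting onto one halfspace at a time can converge sublinearly (Example 6.1). When $\nabla f(z^*)\ne0$, a solution $z^*$ is generally not a fixed point of the relaxed projection step, since $-\nabla f(z^*)$ need not be parallel to the one available subgradient. We ask whether both drawbacks can be removed, with a linear rate, while keeping the black box and the small storage.

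Earlier work on maxima of smooth functions gives up either the storage or the rate.

* Bundle methods with aggregation [5] store a few vectors. Their general bound under quadratic growth is $O(1/\epsilon)$ evaluations [6].
* Davis and Jiang [7] obtain a local bound $O(\log^3(1/\epsilon))$ with a few vectors. Their class includes nonconvex functions. For finite maxima, their regularity assumptions are verified under affine independence of the active gradients and strict complementarity.
* Han and Lewis [8] prove local linear convergence under similar nondegeneracy assumptions, keeping a point for each active piece.
* Zhang and Sra [9] and Lin and Zhang [10, 11] prove linear and accelerated rates for bundle-level methods with unknown pieces. The number of stored cuts grows with the number of pieces encountered.
* For general convex functions, the smallest-memory cutting-plane method of Blanchard, Zhang and Jaillet [12] needs a power of $\log(1/\epsilon)$ that grows with the dimension.

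This paper shows that $O(\log(1/\epsilon))$ evaluations and fixed storage can be had together. We consider the feasibility problem

$$\text{find } z\ \text{ with }\ c(z)\le0,\tag{1.3}$$

which contains the SFP, and the mixed variational inequality

$$z^*\in\Omega,\qquad \langle F(z^*),z-z^*\rangle+f(z)-f(z^*)\ge0\quad\forall z\in\Omega.\tag{1.4}$$

Here $c$ and $f$ are finite maxima of smooth convex functions, and $F$ is monotone and Lipschitz continuous.

Theorem 5.1 gives linear convergence for (1.3) when $\operatorname{dist}(z,\Omega)^2$ is bounded by a multiple of the constraint violation on bounded sets. Theorem 5.2 gives linear convergence for (1.4) under a residual error bound, given a Slater point and a Lipschitz bound for $F$. In particular, every finite maximum of smooth convex functions with quadratic growth can be minimized at a linear rate with fixed storage (Corollary 5.3). To our knowledge this is new even for strongly convex problems with a nondegenerate solution. We claim no improvement of the rate constants in [9–11].

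The methods generate many halfspaces along a short recurrence. Whenever the halfspaces are needed, the recurrence is run again, so they are never stored. An ordinary bundle method cannot be treated in this way directly: each of its trial points depends on all earlier cuts, and recomputing them requires a growing stack of vectors. The difficulty is that a short recurrence of bounded length detects constraints only up to a fixed relative accuracy, whereas we must pass from violations of order $r$ to violations of order $r^2$ at a cost independent of $r$. Theorem 4.3 achieves this by a rank argument for products of projectors.

Several ingredients are classical. The recurrence is Halpern's iteration [13] applied to Polyak's subgradient projection [14]. Projection onto cuts at a prescribed level comes from level methods [15], and the outer iteration for (1.4) is Tseng's [16]. Trading storage for recomputation is familiar from automatic differentiation [17]. Our separation of scales is in the spirit of Tardos [18] and of Vavasis and Ye [19].

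Section 2 fixes the model and collects two lemmas. Section 3 describes the methods. Section 4 bounds the cost of their main subroutine, and Section 5 proves linear convergence. Examples and conclusions follow in Sections 6 and 7.

## 2. Preliminaries

We work in a real Hilbert space $\mathcal H$. We write $B(x,R)$ for a closed ball and $t_+=\max\{t,0\}$. The projection $P_K$ onto a nonempty closed convex set $K$ satisfies

$$\|P_Ku-q\|^2\le\|u-q\|^2-\|u-P_Ku\|^2\qquad\forall q\in K.\tag{2.1}$$

**Definition 2.1.** A function $h$ is of *max type* if $h=\max_{1\le j\le m}h_j$, where each $h_j:\mathcal H\to\mathbb R$ is convex and differentiable and $\nabla h_j$ is Lipschitz continuous on bounded sets. An *evaluation* at $u$ returns $h(u)$ and $\nabla h_j(u)$ for some $j$ with $h_j(u)=h(u)$. The same point always receives the same answer. Neither $j$ nor $m$ is revealed.

**Definition 2.2.** A method has *fixed storage* if the numbers of vectors, real scalars and integer counters that it keeps are bounded by absolute constants. Apart from evaluations, it may use vectors only in linear combinations and inner products. Scalar arithmetic, square roots and comparisons are exact.

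A method *converges linearly* if it stops at a solution after finitely many evaluations, or if there are a solution $x^*$ and constants $C>0$ and $\vartheta\in(0,1)$ such that its current iterate after $t$ evaluations is within $C\vartheta^t$ of $x^*$. Repeated evaluations at the same point are all counted.

The restriction on vector operations rules out packing several vectors into the digits of one.

For the next two lemmas, fix $a_1,\dots,a_m\in\mathcal H$. For $J\subseteq\{1,\dots,m\}$, let $V_J=\operatorname{span}\{a_j\mid j\in J\}$, and let $\Pi_J$ be the orthogonal projector onto $V_J^\perp$.

**Lemma 2.3** (Hoffman [20]). *There is $\chi\ge1$ with the following property. If a finite system $\langle b_i,v\rangle\le\beta_i$, with every $b_i\in\{\pm a_1,\dots,\pm a_m\}$, has a nonempty solution set $K$, then*

$$\operatorname{dist}(y,K)\le\chi\max_i(\langle b_i,y\rangle-\beta_i)_+\qquad\forall y\in\mathcal H.$$

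This is the usual finite-dimensional statement, applied in the span of the $a_j$ to each of the finitely many possible sets of rows. In particular,

$$\|y-\Pi_Jy\|\le\chi\max_{j\in J}|\langle a_j,y\rangle|,\tag{2.2}$$

where an empty maximum is zero.

The next lemma says that $m+1$ successive projections cannot all shrink a vector by a very small factor.

**Lemma 2.4.** *There is $\sigma\in(0,1]$ such that, for all index sets $J_0,\dots,J_m$ and all $w_0\in\mathcal H$, the vectors $w_{l+1}=\Pi_{J_l}w_l$ satisfy $\|w_{l+1}\|\ge\sigma\|w_l\|$ for some $l\in\{0,\dots,m\}$.*

*Proof.* Let $V$ be the span of all the $a_j$. Each $\Pi_J$ maps $V$ into $V$ and is the identity on $V^\perp$. Put $W_0=V$ and $W_{l+1}=\Pi_{J_l}W_l$, so that $w_l\in W_l\oplus V^\perp$.

Since $\dim V\le m$, there is $l\le m$ with $\dim W_{l+1}=\dim W_l$. Then $\Pi_{J_l}$ is injective on $W_l$, and so it is bounded below on $W_l\oplus V^\perp$ by a positive constant. Take the least of these constants and $1$ over the finitely many sequences $J_0,\dots,J_m$. □

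Both $\chi$ and $\sigma$ depend only on the Gram matrix of $a_1,\dots,a_m$.

## 3. Halfspace-Relaxation Projection Methods with Fixed Storage

Let $h$ be of max type, let $\Delta>0$, and let $N\ge2$ be an integer. Put $\beta=N^{-3}$ and $p=N^6$.

**A Round at Level $\ell\ge0$ from a Point $z$**

*Step 1.* Set $u_0=z$. For $i=0,\dots,p-1$, evaluate $h$ at $u_i$, let $g_i$ be the gradient returned, and set

$$L_i(y)=h(u_i)+\langle g_i,y-u_i\rangle,\qquad v_i=P_{\{L_i\le\ell+\Delta/2\}}u_i,\qquad u_{i+1}=\beta z+(1-\beta)v_i.\tag{3.1}$$

*Step 2.* Output the projection $z^+$ of $z$ onto $\{y\mid L_i(y)\le\ell,\ 0\le i<p\}$.

By convexity, $L_i\le h$. The functions $L_i$ are not stored.

**Lemma 3.1.** *With fixed storage and $O(2^pp^2)$ evaluations, one can compute $z^+$ or detect that the set in Step 2 is empty. If $O(p^2)$ scalars may be stored, then $O(p^2)$ evaluations and an absolute number of vectors suffice.*

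*Proof.* Running (3.1) again from $z$ reproduces the pairs $(g_i,L_i(z))$ one at a time. Call this a pass. It costs $p$ evaluations and uses fixed storage.

For $I\subseteq\{0,\dots,p-1\}$, consider the normal equations

$$\sum_{i\in I}\langle g_i,v\rangle g_i=\sum_{i\in I}(\ell-L_i(z))g_i.$$

The operator on the left is positive definite on $\operatorname{span}\{g_i\mid i\in I\}$, and this span contains the right-hand side. The conjugate gradient method started at zero therefore finds the solution $v_I$ in this span in at most $p$ steps. It uses four vectors and one pass per step. If the affine set $\{L_i=\ell,\ i\in I\}$ is nonempty, then $z+v_I$ is the projection of $z$ onto it. One more pass checks whether $z+v_I$ satisfies all $p$ inequalities.

Enumerate the sets $I$ by the binary digits of a counter, and keep the feasible candidate nearest to $z$. If $z^+$ exists, it is the candidate belonging to its own active set, so it is the one retained. Otherwise no candidate is feasible. The counter never exceeds the number of evaluations already made.

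For the second assertion, use $O(p)$ passes to tabulate $\langle g_i,g_l\rangle$ and $L_i(z)$. The same enumeration can then be done on coefficient vectors without evaluations. A final pass forms $z^+$. □

Rounds are combined into a procedure that either finds an almost feasible point or shows that a ball contains no feasible point.

**The Procedure $\mathrm{Search}(h,x,\Delta,R)$**

Set $z=x$ and $E=0$. For $N=2,3,\dots$, perform *stage $N$*, which consists of $N$ rounds at level $N\Delta$ followed by one round at level $0$. After each round, add $\|z^+-z\|^2$ to $E$ and replace $z$ by $z^+$. Stop as soon as one of the following happens.

(a) A set onto which one must project is empty, or a point $u_i$ or $z^+$ lies outside $B(x,2R)$, or $E>R^2$. Return *empty*.

(b) A point $u_i\in B(x,2R)$ satisfies $h(u_i)\le\Delta$. Return $u_i$.

**Algorithm 1 (HRP method for (1.3))**

*Step 1.* Choose $x^0$. Set $\rho=1$ and $k=0$.

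*Step 2.* If $c(x^k)\le0$, stop. Otherwise set $\Delta_k=c(x^k)/2$.

*Step 3.* Call $\mathrm{Search}(c,x^k,\Delta_k,\rho\sqrt{\Delta_k})$. If the answer is *empty*, double $\rho$ and repeat Step 3. Otherwise let $x^{k+1}$ be the returned point, increase $k$, and go to Step 2.

For (1.4), suppose that a point $\hat z$ with $c(\hat z)<0$ and a Lipschitz bound for $F$ are known. After multiplying $F$ and $f$ by a positive constant, we may assume that $F$ is $\frac12$-Lipschitz. Define

$$\varphi_x(y)=f(y)+\langle F(x),y\rangle+\tfrac12\|y-x\|^2,\qquad \pi(x)=\arg\min_{y\in\Omega}\varphi_x(y).\tag{3.2}$$

The map $\pi$ is Lipschitz continuous, and its fixed points are the solutions of (1.4).

**Algorithm 2 (FB type HRP method for (1.4))**

*Step 1.* Choose $x^0$. Set $\kappa=2$ and $\rho=1$.

*Step 2.* Set $k=0$, $q=1-1/\kappa$, $y=\hat z$ and $R=\|\xi\|$, where $\xi\in\partial\varphi_{x^0}(\hat z)$.

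*Step 3.* Put $\varphi=\varphi_{x^k}$ and $r_k=q^k/\kappa$. While $R>r_k$, set

$$\Delta=R^2/16,\qquad h=\max\{\varphi-\varphi(y)+4\Delta,\ \rho c\},\tag{3.3}$$

call $\mathrm{Search}(h,y,\Delta,R)$, and proceed as follows.

* If the answer is *empty*, multiply $R$ by $\sqrt3/2$.
* If the answer is a point $u$, set
$$\omega=\frac{c(u)_+}{c(u)_+-c(\hat z)},\qquad y'=(1-\omega)u+\omega\hat z.$$
If $\varphi(y')\le\varphi(y)-2\Delta$, replace $y$ by $y'$ and multiply $R$ by $\sqrt3/2$. Otherwise double $\rho$.

*Step 4.* If $\|x^k-y\|>\kappa q^k$, double $\kappa$ and restart from $x^0$ at Step 2. Otherwise set

$$x^{k+1}=y+F(x^k)-F(y),\qquad R=r_k+\tfrac32\|x^{k+1}-x^k\|,\tag{3.4}$$

increase $k$, and go to Step 3.

*Remark 3.2.* The function $h$ in (3.3) is of max type, and one evaluation of it costs one evaluation each of $f$ and $c$. By Lemma 3.1, both algorithms have fixed storage. They do not use the number of pieces, the smoothness constants of the pieces, or any error-bound constant.

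## 4. The Cost of a Search

We begin with a property of the recurrence (3.1). Write $e_i=\|u_i-v_i\|$.

**Lemma 4.1.** *Suppose that $L_i(q)\le\ell+\Delta/2$ for all $i<p$, and let $\delta=\|z-q\|$. Then some $i<p$ satisfies both*

$$e_i^2\le3\beta\delta^2\qquad\text{and}\qquad\|u_i-q\|^2\le(1+\beta)\delta^2-(1-\beta)\|v_i-z\|^2.\tag{4.1}$$

*Proof.* We have

$$\|u_{i+1}-q\|^2=\beta\delta^2+(1-\beta)\|v_i-q\|^2-\beta(1-\beta)\|v_i-z\|^2,$$

and $\|v_i-q\|^2\le\|u_i-q\|^2-e_i^2$ by (2.1). Hence

$$(1-\beta)e_i^2+\beta\|u_i-q\|^2+\beta(1-\beta)\|v_i-z\|^2\le\beta\delta^2+\|u_i-q\|^2-\|u_{i+1}-q\|^2.$$

Average over the $p=\beta^{-2}$ indices. For some $i$, the left side is at most $\beta(1+\beta)\delta^2$. Since $\beta\le1/2$, both inequalities follow. □

**Proposition 4.2.** *For every $h$ of max type and all $\Delta,R>0$, $\mathrm{Search}(h,x,\Delta,R)$ terminates. If it returns* empty, *then $h>0$ on $B(x,R)$. If it returns a point $u$, then $\|u-z^\circ\|\le\|x-z^\circ\|$ whenever $h(z^\circ)\le0$.*

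*Proof.* A point $z^\circ$ with $h(z^\circ)\le0$ lies in every halfspace used. By (2.1) and convexity of balls, all generated points lie in $B(z^\circ,\|x-z^\circ\|)$, and $E\le\|x-z^\circ\|^2$. This proves the last assertion. It also shows that (a) cannot occur if $z^\circ\in B(x,R)$.

Let $G>0$ bound the gradients of the pieces on $B(x,2R)$. If a round at level $0$ is completed without a stop, then $h(u_i)>\Delta$, and so $e_i>\Delta/(2G)$, for every $i$. Lemma 4.1 with $q=z^+$ gives $\Delta^2/(4G^2)<3R^2/N^3$. This fails for large $N$. □

This argument gives a bound that grows with $R/\Delta$. In our algorithms $R$ is of order $\sqrt\Delta$, so the ratio is unbounded. The next theorem removes the dependence on it.

**Theorem 4.3.** *Let $\Lambda,G\ge1$, and let $a_1,\dots,a_m$ be vectors of norm at most $G$, with constants $\chi$ and $\sigma$ as in Section 2. There is $N_0$, bounded by a polynomial in $m,\Lambda,G,\chi$ and $1/\sigma$, with the following property. Suppose that $h=\max_{j\le m}h_j$ is of max type and that*

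$$h(x)\le\Lambda\Delta,\qquad \|\nabla h_j(y)\|\le G,\qquad\|\nabla h_j(y)-a_j\|\le\frac{\Lambda\Delta}{R}\tag{4.2}$$

*for all $j$ and all $y\in B(x,2R)$. Then $\mathrm{Search}(h,x,\Delta,R)$ stops no later than stage $N_0$.*

*Proof.* Replace $h$ by $y\mapsto h(x+\Delta y)/\Delta$ and $R$ by $R/\Delta$. This rescales the procedure and leaves the gradients unchanged, so we may assume that $x=0$ and $\Delta=1$. Write $B=B(0,2R)$ and set

$$C_1=1+2\chi G,\qquad \varepsilon=\frac{\sigma}{4\,(2+(2m+1)C_1)},\qquad D=\frac{288\chi\Lambda}{\varepsilon^2}.\tag{4.3}$$

Let $N_1$ be the least integer such that

$$N_1\ge\max\{8\Lambda,\ (m+1)^2,\ 2GD,\ 48G^2\chi^2\},\qquad (1+\chi G)\sqrt{3N_1^{-3}}\le\frac{\varepsilon^2}{32}.\tag{4.4}$$

Consider a stage $N\ge N_1$ that is completed without a stop. All its points $u_i$, $z$ and $z^+$ lie in $B$, and each round moves $z$ by at most $R$. We shall prove that its last round moves $z$ by more than $R/(4\Lambda)$.

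Introduce the affine functions $M_j(y)=h_j(0)+\langle a_j,y\rangle$. Within a round, let $j(i)$ be the piece that supplied $g_i$. By (4.2),

$$|h_j-M_j|\le2\Lambda\qquad\text{and}\qquad|L_i-M_{j(i)}|\le6\Lambda\qquad\text{on }B.\tag{4.5}$$

Define

$$K=\{y\mid M_j(y)\le N-6\Lambda\ \text{ for all }j\},\qquad d(y)=\operatorname{dist}(y,K).$$

Since $M_j(0)\le\Lambda$, we have $0\in K$, and therefore $P_K$ maps $B$ into $B$. By (4.5), every point of $K\cap B$ satisfies all the inequalities $L_i\le N$. Thus every round at level $N$ satisfies

$$\|z^+-z\|\le d(z).\tag{4.6}$$

Lemma 2.3 and (4.5) also give

$$d(y)\le\chi\,(h(y)-N+8\Lambda)_+,\qquad h(y)\le N+Gd(y)\qquad(y\in B).\tag{4.7}$$

*Claim 1. For each round at level $N$ there is an index set $J$ such that*

$$|M_j(z^+)-N|\le6\Lambda\quad(j\in J),\qquad \|\Pi_J(z^+-z)\|\le2\chi\Lambda.\tag{4.8}$$

The optimality conditions of the projection give $z-z^+=\sum_{i\in I}\lambda_ig_i$, where $\lambda_i>0$ and $L_i(z^+)=N$ for $i\in I$. Take $J=\{j(i)\mid i\in I\}$. The first assertion follows from (4.5). The second is immediate if $R<2\chi\Lambda$, so suppose that $R\ge2\chi\Lambda$.

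For $j\in J$ we have $\langle a_j,z^+\rangle\ge N-7\Lambda>0$. The system $\langle a_j,v\rangle\ge1$, $j\in J$, is therefore consistent. By Lemma 2.3 it has a solution with $\|v\|\le\chi$. For this solution, $\langle g_i,v\rangle\ge1-\chi\Lambda/R\ge1/2$ for all $i\in I$, and hence

$$\sum_{i\in I}\lambda_i\le2\langle z-z^+,v\rangle\le2\chi R.$$

It follows that

$$\|\Pi_J(z-z^+)\|\le\sum_{i\in I}\lambda_i\|g_i-a_{j(i)}\|\le2\chi\Lambda.$$

*Claim 2. If a round at level $N$ starts with $d(z)\ge D$, then $d(z^+)\le\varepsilon d(z)$.*

Apply Lemma 4.1 with $q=z^+$, so that $\delta=\|z-z^+\|\le d(z)$. For the resulting index $i$, put $w=e_i+d(u_i)$. Since $h(u_i)\le N+\frac12+Ge_i$, the relations (4.7), (4.1), (4.3) and (4.4) give

$$w\le(1+\chi G)\sqrt{3\beta}\,\delta+9\chi\Lambda\le\frac{\varepsilon^2}{16}\,d(z).$$

Moreover, $\|v_i-z\|\ge d(z)-d(v_i)\ge\delta-w$, which implies $\|v_i-z\|^2\ge\delta^2-2\delta w$. By (4.4), $\beta\le\varepsilon^2/16$. The second inequality in (4.1) now yields

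$$\|u_i-z^+\|^2\le2\beta\delta^2+2\delta w\le\frac{\varepsilon^2}{4}\,d(z)^2.$$

Therefore $d(z^+)\le w+\|u_i-z^+\|\le\varepsilon d(z)$.

*Claim 3. After the $N$ rounds at level $N$, we have $d(z)\le2D$.*

Let $z_0,z_1,\dots,z_N$ be the successive points. Put $d_t=d(z_t)$, and let $J_t$ be the set given by Claim 1 for the round from $z_t$ to $z_{t+1}$.

If $d_t<D$, then $d_{t+1}<2D$ by (4.6). If $d_t\ge D$, then $d_{t+1}\le d_t$ by Claim 2. So the inequality $d_t\le2D$ persists once it holds. It suffices to rule out the case that $d_t\ge D$ for all $t\le T:=(m+1)^2$.

In that case, Claim 2 and (4.6) give

$$d_{t+1}\le\varepsilon d_t\quad(t<T),\qquad\|z_{t'}-z_t\|\le2d_t\quad(t\le t'\le T).\tag{4.9}$$

For each index $j$ occurring in $J_0,\dots,J_{T-1}$, mark the last of these rounds in which it occurs. There are at most $m$ marks. Divide the $T$ rounds into $m+1$ consecutive blocks of length $m+1$. Some block $t=s,\dots,s+m$ has no mark. Put $b=s+m+1$ and $y_t=z_t-z_b$.

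Let $t$ belong to this block and let $j\in J_t$. Then $j\in J_{t'}$ for some $t'$ with $b\le t'<T$. By (4.8), $|\langle a_j,z_{t+1}-z_{t'+1}\rangle|\le12\Lambda$. Together with (4.9), this gives

$$|\langle a_j,y_{t+1}\rangle|\le12\Lambda+2Gd_b.$$

Using (2.2), (4.8) and $d_b\ge D\ge14\chi\Lambda$, we obtain

$$\begin{aligned}\|y_{t+1}-\Pi_{J_t}y_t\|&\le\|y_{t+1}-\Pi_{J_t}y_{t+1}\|+\|\Pi_{J_t}(y_{t+1}-y_t)\|\\&\le14\chi\Lambda+2\chi Gd_b\le C_1d_b.\end{aligned}$$

Set $w_0=y_s$ and $w_{l+1}=\Pi_{J_{s+l}}w_l$. By induction, $\|y_{s+l}-w_l\|\le lC_1d_b$ for $l\le m+1$. Lemma 2.4 therefore provides an index $t$ in the block with

$$\|y_{t+1}\|\ge\sigma\|y_t\|-(2m+1)C_1d_b.$$

On the other hand, (4.9) gives

$$d_b\le\varepsilon d_t,\qquad \|y_{t+1}\|\le2\varepsilon d_t,\qquad\|y_t\|\ge d_t-d_b\ge d_t/2.$$

Thus $\sigma/2\le(2+(2m+1)C_1)\varepsilon=\sigma/4$, a contradiction.

*Claim 4. The round at level $0$ moves $z$ by more than $R/(4\Lambda)$.*

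By Claim 3, (4.7) and (4.4), this round starts with $h(z)\le N+2GD\le2N$. Suppose that $\|z^+-z\|\le R/(4\Lambda)$. Since $L_i(z^+)\le0$, the vector $v=z^+-z$ solves

$$L_i(z)+\langle a_{j(i)},v\rangle\le\tfrac14\qquad(0\le i<p).$$

Let $v'$ be the solution of least norm. Then $\|v'\|\le R/(4\Lambda)$, and so $L_i(z+v')\le1/2$ for all $i$. Because $L_i(z)\le h(z)\le2N$, Lemma 2.3 also gives $\|v'\|\le2\chi N$.

Lemma 4.1 with $q=z+v'$ yields an index $i$ with

$$e_i^2\le\frac{12\chi^2}{N}\le\frac1{4G^2}.$$

Then $h(u_i)\le\frac12+Ge_i\le1$, and the procedure would have stopped. This proves the claim.

Every completed stage $N\ge N_1$ therefore adds more than $R^2/(16\Lambda^2)$ to $E$. The procedure stops when $E>R^2$, so we may take $N_0=N_1+\lceil16\Lambda^2\rceil$. The polynomial bound follows from (4.3) and (4.4). □

*Remark 4.4.* By Lemma 3.1, the number of evaluations in a search satisfying (4.2) is bounded in terms of $N_0$ alone. It does not depend on $\Delta$, $R$ or the dimension. With the second implementation in Lemma 3.1, the numbers of evaluations and of stored scalars are both polynomial in $m,\Lambda,G,\chi$ and $1/\sigma$, while the number of vectors remains an absolute constant.

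## 5. Convergence

In both proofs we first show that the outer iterates approach a limit geometrically. We then apply Theorem 4.3, taking as $a_j$ the gradients of the pieces at that limit.

**Theorem 5.1.** *Let $c$ be of max type and let $\Omega=\{c\le0\}$ be nonempty. Suppose that on each bounded set there is a constant $\tau$ such that*

$$\operatorname{dist}(z,\Omega)^2\le\tau\,c(z)_+.\tag{5.1}$$

*Then, from every starting point, Algorithm 1 converges linearly to a point of $\Omega$, with fixed storage.*

*Proof.* By Proposition 4.2, the distance from $x^k$ to any point of $\Omega$ is nonincreasing. Hence one constant $\tau$ serves for all iterates, and $\operatorname{dist}(x^k,\Omega)\le\sqrt{2\tau\Delta_k}$. The answer *empty* is possible only while $\rho<\sqrt{2\tau}$. So $\rho$ is doubled only finitely often. From now on $\rho$ denotes its final value, and we assume that the algorithm does not stop.

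By construction,

$$\Delta_{k+1}\le\Delta_k/2,\qquad\|x^{k+1}-x^k\|\le2\rho\sqrt{\Delta_k}.$$

Thus $x^k$ converges to some $x^*\in\Omega$, and

$$\|x^k-x^*\|\le7\rho\sqrt{\Delta_k}\le7\rho\sqrt{\Delta_0}\;2^{-k/2}.\tag{5.2}$$

With $R_k=\rho\sqrt{\Delta_k}$, we have $B(x^k,2R_k)\subseteq B(x^*,9R_k)$. Let $\bar L$ be a Lipschitz constant, and $G\ge1$ a bound, for all the gradients $\nabla c_j$ on $B(x^*,9R_0)$. Put $a_j=\nabla c_j(x^*)$. On $B(x^k,2R_k)$,

$$\|\nabla c_j-a_j\|\le9\bar LR_k=9\bar L\rho^2\,\frac{\Delta_k}{R_k}.$$

Also $c(x^k)=2\Delta_k$. So every search made with the final $\rho$ satisfies (4.2), with the same vectors $a_j$ and with $\Lambda=\max\{2,9\bar L\rho^2\}$.

By Theorem 4.3, the number of evaluations per iteration is bounded. Linear convergence now follows from (5.2). □

Condition (5.1) follows from a linear error bound, and it also allows tangential intersections. For the SFP, take $c$ to be the maximum of the constraints of $C$ and of the constraints of $Q$ composed with $A$.

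**Theorem 5.2.** *Let $f$ and $c$ be of max type, let $c(\hat z)<0$, and let $F:\mathcal H\to\mathcal H$ be monotone and $\frac12$-Lipschitz. Suppose that the solution set $S$ of (1.4) is nonempty and that on each bounded set there is a constant $\tau$ such that*

$$\operatorname{dist}(x,S)\le\tau\|x-\pi(x)\|.\tag{5.3}$$

*Then, from every starting point, Algorithm 2 converges linearly to a point of $S$, with fixed storage. All evaluations of $f$, $c$ and $F$ are counted.*

*Proof.* **(i) The inner loop.** We show that throughout Step 3,

$$y\in\Omega,\qquad\varphi(y)-\min_\Omega\varphi\le R^2/2.\tag{5.4}$$

Since $\varphi$ is $1$-strongly convex, (5.4) holds initially, and it implies $\|y-\pi(x^k)\|\le R$. Note that $R^2/2=8\Delta$.

If the search returns *empty*, then $h(\pi(x^k))>0$. As $c(\pi(x^k))\le0$, the gap in (5.4) is less than $4\Delta$. If a point $y'$ is accepted, it is feasible by convexity of $c$, and its gap is at most $6\Delta$. In either case (5.4) survives the multiplication of $R$ by $\sqrt3/2$.

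A returned point $u$ satisfies $\varphi(u)\le\varphi(y)-3\Delta$ and $c(u)\le\Delta/\rho$. Therefore

$$\varphi(y')\le\varphi(y)-3\Delta+\frac{\Delta\,(\varphi(\hat z)-\varphi(u))_+}{\rho\,|c(\hat z)|}.\tag{5.5}$$

Since $u\in B(y,2R)$, the point $y'$ is accepted once $\rho$ is large enough. Thus Step 3 ends after finitely many searches, with gap at most $r_k^2/2$.

The difference $\varphi_{x^{k+1}}-\varphi_{x^k}$ is affine, and its gradient $w$ satisfies $\|w\|\le\frac32\|x^{k+1}-x^k\|$. For $u\in\Omega$ and $t=\|u-\pi(x^k)\|$, strong convexity gives

$$\varphi_{x^{k+1}}(y)-\varphi_{x^{k+1}}(u)\le\tfrac12r_k^2-\tfrac12t^2+\|w\|(r_k+t)\le\tfrac12(r_k+\|w\|)^2.$$

So the update (3.4) also preserves (5.4).

**(ii) There are finitely many restarts.** Put $T(x)=\pi(x)+F(x)-F(\pi(x))$, and let $z^*\in S$. The optimality condition for $\pi(x)$, inequality (1.4) and monotonicity give $\langle x-T(x),\pi(x)-z^*\rangle\ge0$. Since $\|T(x)-\pi(x)\|\le\frac12\|x-\pi(x)\|$, expanding the squares yields Tseng's inequality [16]:

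$$\|T(x)-z^*\|^2\le\|x-z^*\|^2-\tfrac34\|x-\pi(x)\|^2.\tag{5.6}$$

By (i), $\|x^{k+1}-T(x^k)\|\le\frac32r_k$. Also $\sum_kr_k=1$. Hence, for every $\kappa$, all iterates lie in $B(z^*,\|x^0-z^*\|+\frac32)$.

Let $\tau\ge1$ satisfy (5.3) on this ball. Put $q_0=(1-\frac3{4\tau^2})^{1/2}$ and $D_k=\operatorname{dist}(x^k,S)$. Then

$$D_{k+1}\le q_0D_k+\frac{3q^k}{2\kappa}.$$

If $\kappa\ge2/(1-q_0)$, then $q_0+1/\kappa\le q$. Induction gives $D_k\le C_0q^k$, where $C_0=\max\{D_0,\frac32\}$. By (5.6), $\|x^k-\pi(x^k)\|\le2D_k$. So at Step 4,

$$\|x^k-y\|\le(2C_0+1)q^k.$$

No restart occurs once $\kappa\ge\max\{2/(1-q_0),\,2C_0+1\}$.

**(iii) The final run.** Fix the final values of $\kappa$ and $q$. Below, $C$ denotes constants independent of $k$.

The test in Step 4 gives $\|x^{k+1}-x^k\|\le\frac32\kappa q^k$. Thus $x^k$ has a limit $x^*$, and

$$\|x^k-x^*\|\le Cq^k,\qquad\|\pi(x^k)-x^*\|\le Cq^k.\tag{5.7}$$

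By continuity $\pi(x^*)=x^*$, so $x^*\in S$.

Every search in iteration $k$ has

$$q^k/\kappa<R\le Cq^k,\qquad B(y,2R)\subseteq B(x^*,Cq^k).\tag{5.8}$$

The first relation bounds the number of reductions of $R$ per iteration. The second, together with (5.5), shows that $\rho$ is doubled only finitely often in the entire run.

Consider a search made with the final $\rho$. The pieces of $h$ have gradients

$$\nabla f_j(u)+F(x^k)+u-x^k\qquad\text{and}\qquad\rho\nabla c_j(u).$$

By (5.7) and (5.8), on $B(y,2R)$ these gradients are uniformly bounded and lie within $Cq^k$ of the fixed vectors

$$\nabla f_j(x^*)+F(x^*)\qquad\text{and}\qquad\rho\nabla c_j(x^*).$$

Furthermore, $\Delta/R=R/16>q^k/(16\kappa)$ and $h(y)=4\Delta$. So (4.2) holds with the same $a_j$, $G$ and $\Lambda$ for all these searches.

Theorem 4.3 bounds the number of evaluations per iteration. The earlier runs use finitely many evaluations, so (5.7) proves linear convergence. □

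**Corollary 5.3.** *Let $f$ and $c$ be of max type, and let a point $\hat z$ with $c(\hat z)<0$ be given. Suppose that $S\ne\emptyset$. Algorithm 2 converges linearly with fixed storage in each of the following cases.*

(i) *$F=0$, and on each bounded subset of $\Omega$ there is $\mu>0$ such that $f(z)-\min_\Omega f\ge\mu\operatorname{dist}(z,S)^2$. The choice $c\equiv-1$ gives unconstrained minimization of $f$.*

(ii) *$F$ is strongly monotone and $\frac12$-Lipschitz.*

*Proof.* We verify (5.3). Write $\pi=\pi(x)$, which stays bounded when $x$ does.

In case (i), the optimality condition for $\pi$ gives

$$\mu\operatorname{dist}(\pi,S)^2\le f(\pi)-f(P_S\pi)\le\langle x-\pi,\pi-P_S\pi\rangle.$$

Hence $\operatorname{dist}(x,S)\le(1+1/\mu)\|x-\pi\|$.

In case (ii), let $\mu$ be the modulus of strong monotonicity. Adding the inequalities that characterize $\pi$ and $z^*$ gives $\langle F(x)-F(z^*),\pi-z^*\rangle\le\langle x-\pi,\pi-z^*\rangle$. Therefore

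$$\mu\|x-z^*\|^2\le\langle F(x)-F(z^*),x-\pi\rangle+\langle x-\pi,x-z^*\rangle\le\tfrac32\|x-z^*\|\,\|x-\pi\|.\qquad\square$$

## 6. Examples

The following examples illustrate the scope of the theorems. We report no numerical experiments.

*Example 6.1 (a tangential SFP).* Let $C=\{x\in\mathbb R^2\mid x_1^2\le x_2\}$, $A=(0\ \ 1)$ and $Q=(-\infty,0]$. Then $c(x)=\max\{x_1^2-x_2,\ x_2\}$ and $\Omega=\{0\}$. Since $c(x)\ge x_1^2/2$ and $c(x)\ge|x_2|$, condition (5.1) holds. Algorithm 1 therefore converges linearly.

By comparison, two successive projections onto the halfspaces (1.2) take $(t,0)$, with $0<t\le1$, to

$$\Big(t-\frac{2t^3}{1+4t^2},\ 0\Big).$$

The error of that iteration is of order $k^{-1/2}$.

*Example 6.2 (a nonzero gradient at the solution).* Take the constraints of [3, Example 6.3] with a shifted objective:

$$\text{minimize }\|z-w\|^2\quad\text{subject to}\quad\sum_{i\ne j}z_i^2-z_j-j\le0,\quad j=1,\dots,n.$$

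If $w$ is infeasible, the gradient of the objective does not vanish at the solution, so the analysis in [3] does not apply. The origin is a Slater point and the objective is strongly convex. Corollary 5.3(i) gives linear convergence for every $w$, whichever constraints are active and whether or not their multipliers vanish.

## 7. Conclusions

For finite maxima of smooth convex functions, linear convergence does not require storing a cut for each piece. Under the assumptions of Section 5, halfspace relaxation attains a linear rate with fixed storage, for split feasibility problems, convex programs and monotone variational inequalities.

The methods establish that this is possible, and we do not propose them as practical solvers. Their rounds are long, the implementation with a fixed number of scalars enumerates active sets, and the analysis assumes exact arithmetic. Our bound on the rate depends on the gradients at the limit point through $\chi$ and $\sigma$. We do not know how much of this dependence is forced by the storage restriction.
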